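# Distributionally Robust Value Iteration with Few Regressions: Upper and Lower Bounds under Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear Markov decision process, a Bellman backup costs one regression. In the $d$-rectangular robust model with total variation uncertainty, the algorithm of Liu and Xu (2024a) and its successors use one regression for each of the $d$ factors, and this has been regarded as unavoidable. We determine how many are needed. For any constant uncertainty level $\rho\le 1/2$, an $\epsilon$-optimal robust policy takes $\tilde\Theta(\min\{d,\epsilon^{-1/2}\})$ regressions per step. For general $\rho\le1/2$ and horizon $H$, let $L=\min\{H,1/\rho\}$. Up to logarithmic factors, the best suboptimality attainable with $n\le d/\sqrt L$ regressions per step is
$$\min\Big\{\frac{\rho L^2}{n},\ \frac{\sqrt\rho\,L^{3/2}}{n^{3/2}},\ \frac{L^{3/2}}{n^2}\Big\}.$$
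The upper bound comes from hashing the range of the value function, and it tolerates regression error. The lower bounds allow adaptive, randomized algorithms with noiseless regressions. The truncated value functions that existing algorithms use as regression targets are quadratically worse.

## 1 INTRODUCTION

Least-squares value iteration reduces reinforcement learning (RL) to supervised learning. At each step it regresses the value of the next state on the features of the current state and action. In a linear Markov decision process (MDP), this single regression recovers the whole Bellman backup (Jin et al., 2020).

Distributionally robust MDPs (DRMDPs) protect a policy against a change of dynamics between training and deployment (Iyengar, 2005; Nilim and El Ghaoui, 2005). Liu and Xu (2024a) extended least-squares value iteration to online DRMDPs. In their model the transition kernel mixes $d$ factor distributions, and an adversary may move each factor within a total variation (TV) ball. The robust backup of a factor is then an expectation of the value function truncated at a threshold.

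The threshold differs from factor to factor. Liu and Xu (2024a, Remarks 4.5 and 5.5) conclude that $d$ distinct regressions are necessary at every step, and their offline study draws the same conclusion (Liu and Xu, 2024b). Liu et al. (2024) reduce how often backups are computed, but each backup still treats the factors separately. To our knowledge, no lower bound supports this count. We therefore ask:

*How many regressions does it take to find a near-optimal policy in a linear DRMDP?*

**Our contributions** are the following.

- We give an algorithm, DR-LSVI-Hash, in which all factors share one batch of regressions. The size of the batch depends on $d$ only logarithmically (Theorem 5.1).
- We prove a lower bound that matches it, up to logarithmic factors, in the number of regressions, the horizon and the uncertainty level simultaneously, provided $d$ is large enough (Theorem 5.2).
- We show that $\Omega(d)$ regressions do become necessary at accuracy about $\rho/d^2$. This holds even if targets may depend on the current state and action (Theorem 5.3). With truncated value functions as targets, it already happens at accuracy about $\rho/d$ (Proposition 5.5).
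- Under the coverage condition of Liu and Xu (2024a) with constant of order $1/d$, we obtain average suboptimality $\tilde O(dL^2/\sqrt K)$ over $K$ episodes. The total number of regressions is $\tilde O(H\min\{d,1+(K/(d^2L))^{1/4}\})$ (Corollary 5.6). The best earlier count we know is $\tilde O(d^2H)$ dual optimizations.

## 2 RELATED WORK

**Linear DRMDPs.** Ma et al. (2022) combined the factor uncertainty sets of Goyal and Grand-Clément (2023) with linear MDPs. The offline TV problem was studied by Blanchet et al. (2023), Liu and Xu (2024b) and Wang et al. (2024). Online, DR-LSVI-UCB (Liu and Xu, 2024a) has average suboptimality $\tilde O(d^2H^2/\sqrt K)$ and solves order $dHK$ dual problems. We-DRIVE-U (Liu et al., 2024) achieves $\tilde O(dHL/\sqrt K)$ with $O(d^2H\log(1+H^2K))$ dual problems. Each dual problem needs at least one regression. The lower bounds in these works concern samples.

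**Oracles and computation in RL.** Rohatgi and Foster (2025) ask which regression oracles suffice for non-robust RL. Panaganti et al. (2022) treat $(s,a)$-rectangular TV uncertainty with a threshold that depends on the state and action, which motivates our stronger oracle in Section 3.2. Ho et al. (2026) compute robust backups quickly when transition probabilities are given explicitly.

**Sketching and linear information.** Our targets adapt the dyadic count-min sketch of Cormode and Muthukrishnan (2005). The exponent $1/2$ has a precedent in Andoni et al. (2020), who summarize the hinge losses of a single one-dimensional data set in space $\tilde\Theta(\epsilon^{-1/2})$. Here the measurements must be linear and common to $d$ distributions, and their errors accumulate over a horizon. Gaussian priors are a classical tool against adaptive linear measurements (Heinrich, 1992). We also use the total variance argument of Azar et al. (2013) and the determinant argument behind the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

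## 3 LINEAR DRMDP AND THE REGRESSION ORACLE

### 3.1 Preliminaries

We use the model of Liu and Xu (2024a, Assumptions 3.1 and 4.1), with state space $\mathcal S$, finite action space $\mathcal A$ and horizon $H$.

**Assumption 3.1.** A known feature map $\phi$ takes values in the probability simplex of $\mathbb R^d$. The rewards $r_h(s,a)=\langle\phi(s,a),\theta_h\rangle\in[0,1]$ are known. The nominal kernel is $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu_{h,i}$ for unknown probability measures $\mu_{h,i}$. There is an absorbing fail state $s_f$ with zero reward.

The adversary may replace each $\mu_{h,i}$ by any distribution within TV distance $\rho\in(0,1]$. Let $V_h^\pi$ and $Q_h^\pi$ be the resulting worst-case values of a Markov policy $\pi$, and let $V_h^\star=\sup_\pi V_h^\pi$. Define
$$\mathrm{SubOpt}(\pi)=\sup_s\,[V_1^\star(s)-V_1^\pi(s)].$$
We write $\mu g=\int g\,d\mu$ and $[v]_\alpha=\min\{v,\alpha\}$, and $\mathbf 1_i$ is the $i$-th basis vector. The letters $c,C$ denote positive absolute constants. Tildes hide logarithmic factors.

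Let $L=\min\{H,1/\rho\}$. For $V:\mathcal S\to[0,L]$ with $V(s_f)=0$, the robust backup of a factor is
$$\mathcal R_{h,i}(V):=\inf_{D_{TV}(\mu\|\mu_{h,i})\le\rho}\mu V=\max_{\alpha\in[0,L]}\big\{\mu_{h,i}[V]_\alpha-\rho\alpha\big\}.\tag{3.1}$$
The robust Bellman equation reads
$$Q_h^\pi(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\,\mathcal R_{h,i}(V^\pi_{h+1}),\tag{3.2}$$
and a deterministic policy $\pi^\star$ attains $V_h^\star$ at every state and step (Liu and Xu, 2024a, Propositions 3.2–3.4 and Remark 4.2).

The infimum in (3.1) is attained by moving the mass $\rho$ on which $V$ is largest to $s_f$. Indeed, every competitor dominates a submeasure of $\mu_{h,i}$ of mass $1-\rho$. It follows that $\mathcal R_{h,i}(V)\le(1-\rho)\sup V$, so all robust values lie in $[0,L]$. This is the range shrinkage property of Liu and Xu (2024b).

### 3.2 Counting Regressions

Regressing a target $g(s_{h+1})$ on $\phi(s_h,a_h)$ estimates the vector $(\mu_{h,i}g)_{i\in[d]}$. We take this operation as the unit of cost.

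**Definition 3.2.** A call to a *$\zeta$-accurate regression oracle* specifies a step $h$ and a target $g:\mathcal S\to[0,1]$. It returns $\mathsf{Reg}_h(g)\in\mathbb R^d$ with $|\mathsf{Reg}_h(g)_i-\mu_{h,i}g|\le\zeta$ for all $i$. The oracle is *exact* if $\zeta=0$.

An algorithm knows $\phi$, $\theta$ and $\rho$, and learns about the factors only through calls. It may be randomized, choose targets adaptively and visit the steps in any order.

We also consider a *state-action oracle*. It accepts any bounded target $g(s,a,s')$ and returns $\mathbb E_{s'\sim P_h^0(\cdot|s,a)}\,g(s,a,s')$ exactly, for every $(s,a)$. The answer determines the population least-squares fit for any weights on state-action pairs and any function class. When the features span $\mathbb R^d$, this oracle can simulate the exact regression oracle.

## 4 ROBUST LEAST SQUARE VALUE ITERATION WITH HASHED TARGETS

### 4.1 Dyadic Representation of the Dual Objective

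Fix an integer $B\ge16$ and let $\bar l=\lceil\log_2(LB^2)\rceil$. For $l=0,\dots,\bar l$, partition $(0,L]$ into intervals of width $w_l=2^{-l}L$, called the intervals of level $l$. For such an interval $I=(a_I,a_I+|I|]$, define
$$\chi_I(v)=\mathbb 1\{v\in I\},\qquad \psi_I(v)=\chi_I(v)\,\frac{v-a_I}{|I|}.$$

Let $\alpha\in[0,L]$ be a multiple of $w_l$. Write $L-\alpha$ as a sum of distinct widths, and place intervals of these widths from right to left, largest first. This partitions $(\alpha,L]$ into a family $\mathcal I(\alpha)$ containing at most one interval of each level $0,\dots,l$. Each member satisfies $0\le a_I-\alpha<|I|$. For $v\in[0,L]$,
$$[v]_\alpha=v-\sum_{I\in\mathcal I(\alpha)}\big(|I|\,\psi_I(v)+(a_I-\alpha)\,\chi_I(v)\big).\tag{4.1}$$

### 4.2 Sharing Regressions across Factors

Short intervals have small coefficients in (4.1), so their expectations need only be known roughly. We assign the intervals of each level at random to $B$ buckets and regress on the sum over each bucket. Algorithm 1 repeats this $R=\lceil\log_2(4dHLB^2/\delta)\rceil$ times and keeps the smallest answer.

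---

**Algorithm 1: DR-LSVI-Hash**

**Require:** $B\ge16$, oracle accuracy $\zeta\ge0$, and $\delta\in(0,1)$.

Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, put $V=\hat V_{h+1}$ and do the following.

1. For each level $l$ and each $t\in[R]$, draw a fresh uniformly random map $\eta_{l,t}$ from the intervals of level $l$ to $[B]$.
2. Call the oracle on $V/L$. For all $l$, $t$, $b\in[B]$ and $f\in\{\chi,\psi\}$, call it on
$$g^f_{l,t,b}=\sum_{I:\,\eta_{l,t}(I)=b}f_I(V).$$
3. For each factor $i$ and each interval $I$ of level $l$, set $\hat f_{i,I}=\min_t\mathsf{Reg}_h(g^f_{l,t,\eta_{l,t}(I)})_i$.
4. For each multiple $\alpha\in[0,L]$ of $w_{\bar l}$, set
$$\hat z_i(\alpha)=L\,\mathsf{Reg}_h(V/L)_i-\sum_{I\in\mathcal I(\alpha)}\big(|I|\,\hat\psi_{i,I}+(a_I-\alpha)\,\hat\chi_{i,I}\big).$$
5. Clip $\max_\alpha\{\hat z_i(\alpha)-\rho\alpha\}-3L\zeta$ to $[0,L]$. If $\zeta>0$, round it down to a multiple of $L\zeta$. Call the result $\hat\nu_{h,i}$.
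6. Set $\hat Q_h(s,a)=\min\{L,\ r_h(s,a)+\langle\phi(s,a),\hat\nu_h\rangle\}\,\mathbb 1\{s\ne s_f\}$. Let $\hat\pi_h$ be greedy for $\hat Q_h$, and let $\hat V_h=\max_a\hat Q_h(\cdot,a)$.

---

**Remark 4.1.** All targets take values in $[0,1]$, and the calls at one step form a single batch. Collisions can only increase the estimates in Line 3. Since the coefficients in (4.1) are nonnegative, collisions can only decrease $\hat z_i$. The maximization in Line 5 therefore finds a suitable resolution for each factor without knowing its variance.

## 5 MAIN THEORETICAL RESULTS

Define
$$\mathcal E(n)=\min\Big\{\frac{\rho L^2}{n},\ \frac{\sqrt\rho\,L^{3/2}}{n^{3/2}},\ \frac{L^{3/2}}{n^2}\Big\}.$$
The first term is the smallest for $n\le1/(\rho L)$, the third for $n\ge1/\rho$, and the second in between.

**Theorem 5.1 (Upper bound).** Suppose Assumption 3.1 holds and the oracle is $\zeta$-accurate.

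(i) Algorithm 1 makes $1+2BR(\bar l+1)=\tilde O(B)$ calls per step. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat\pi)\le C\,\mathcal E(B)+7L^2\zeta.$$

(ii) For any integer $t\ge1$, a separate bisection for each factor makes $d(t+1)$ calls per step and gives $\mathrm{SubOpt}(\hat\pi)\le L^2(2^{-t}+4\zeta)$.

Part (ii) is the factor-by-factor approach of earlier work, included for comparison. Regression error enters both parts at the same order. The next theorem shows that all three terms of $\mathcal E$ are necessary.

**Theorem 5.2 (Lower bound).** Let $H\ge2$, $\rho\le1/2$, $n\ge1$ and $\iota=\log(2nL)$. Suppose $d\ge Cn\iota\sqrt L$. For every algorithm making at most $n$ exact calls per step, there is a two-action instance satisfying Assumption 3.1 on which
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge c\,\mathcal E(n)/\iota^{5/2}.$$

With tabular features, the state-action oracle can run all $d$ bisections in parallel, so logarithmically many calls suffice. This fails as soon as a feature vector may have two nonzero entries.

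**Theorem 5.3 (State-action oracle).** Let $H\ge2$, $\rho\le1/2$, $n\ge1$ and $d\ge36n$. For every algorithm making at most $n$ calls per step to the state-action oracle, there is a two-action instance satisfying Assumption 3.1 on which
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge \frac{c\,\rho}{n^2\sqrt{\log(2n)}}.$$
Its features span $\mathbb R^d$, and each has at most two nonzero entries.

Let $n^\star(\epsilon)$ be the least $n\ge1$ such that $n$ exact calls per step suffice for $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\epsilon$ on every instance.

**Corollary 5.4.** Let $H\ge2$, $\rho\le1/2$, $\epsilon\in(0,1)$, and
$$n_0=\min\big\{\rho L^2\epsilon^{-1},\ \rho^{1/3}L\epsilon^{-2/3},\ L^{3/4}\epsilon^{-1/2}\big\}.$$
Then
$$\tilde\Omega\big(\min\{d/\sqrt L,\ n_0\}\big)\le n^\star(\epsilon)\le\tilde O\big(\min\{d,\ 1+n_0\}\big).$$
Moreover, $n^\star(\epsilon)=\Omega(d)$ when $\epsilon\le c\rho/(d^2\sqrt{\log 2d})$. For constant $\rho$ and every horizon,
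$$n^\star(\epsilon)=\tilde\Theta\big(\min\{d,\epsilon^{-1/2}\}\big).$$
This last rate also holds for the state-action oracle on instances whose features span $\mathbb R^d$.

Existing algorithms regress only on truncations $[V]_\alpha$. A uniform grid of $n$ thresholds computes each backup within $\rho L/n$. In a two-step problem, adaptive thresholds do no better.

**Proposition 5.5 (Truncated targets).** Let $H=2$, $\rho\le1/2$, $n\ge1$ and $d\ge6n$. Suppose an algorithm makes at most $n$ exact calls at step 1, all with targets of the form $[V_2^\star]_\alpha$. Then $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\rho/(64n)$ on some instance.

Finally, we return to online learning. The learner plays $\pi^k$ in the nominal environment in episode $k$, and is judged by
$$\mathrm{AveSubopt}(K)=\frac1K\sum_{k=1}^K\big[V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

**Corollary 5.6.** Suppose Assumption 3.1 holds and initial states are i.i.d. As in Liu and Xu (2024a, Corollary 5.3), suppose that $\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]\succeq\kappa I$ for all $\pi$ and $h$. Given $\kappa>0$, an online algorithm achieves
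$$\mathrm{AveSubopt}(K)=\tilde O\Big(L^2\sqrt{d/(\kappa K)}\Big)$$
with probability at least $1-\delta$. Over all $K$ episodes it solves $\tilde O\big(H\min\{d,\,1+(\kappa K/(dL))^{1/4}\}\big)$ ridge regressions.

**Remark 5.7.** For $\kappa=\Theta(1/d)$, this suboptimality bound is no larger than that of We-DRIVE-U. The total number of regressions is smaller by a factor $\tilde\Omega(d)$, and by more when $K$ is moderate. We make no claim that the statistical rate is optimal.

**Remark 5.8.** The lower bounds apply to every method whose guarantee uses only the accuracy of its regressions, because exact answers are $\zeta$-accurate for every $\zeta$. They do not bound the running time of methods that inspect individual samples.

## 6 CONCLUSION

For a constant uncertainty level, one regression per factor is necessary only when the desired accuracy is about $d^{-2}$ or finer. At coarser accuracy, about $\epsilon^{-1/2}$ shared regressions are necessary and sufficient. For large $d$, we also determined the dependence on the horizon and the uncertainty level.

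Two questions remain. When $n_0>d/\sqrt L$, the bounds in Corollary 5.4 can differ by a factor of up to $\sqrt L$. For small $\rho$, we do not know whether the state-action oracle can improve on $\mathcal E(n)$.

## A PROOF OF THE MAIN RESULTS

The lemmas stated in this section are proved in Appendix B.

### A.1 Proof of Theorem 5.1

Write
$$e_{h,i}=\mathcal R_{h,i}(\hat V_{h+1})-\hat\nu_{h,i},\qquad \sigma_{h,i}^2=\mathrm{Var}_{\mu_{h,i}}(\hat V_{h+1}),\qquad \bar\rho=\min\{\rho,1/B\}.$$
The first lemma controls a single backup.

**Lemma A.1 (One-step error).** In Algorithm 1, $e_{h,i}\ge0$ always holds. With probability at least $1-\delta$, for all $h$, $i$ and all real $w\ge1/B$,
$$e_{h,i}\le\frac{32\rho L}{B}+7L\zeta
\qquad\text{and}\qquad
e_{h,i}\le C\Big(\bar\rho w+\frac{\sigma_{h,i}^2}{B^3w}\Big)+7L\zeta.\tag{A.1}$$

Let $\tilde\mu_{h,i}$ be the minimizer for $\hat V_{h+1}$ described in Section 3.1, and let $\tilde P_h=\sum_i\phi_i\tilde\mu_{h,i}$. Fix $s_1$, and let $\tilde{\mathbb E}$ denote expectation under $\pi^\star$ and $\tilde P$. For an array $x=(x_{h,i})$, define
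$$\mathbb S[x]=\tilde{\mathbb E}\sum_{h=1}^H\mathbb 1\{s_h\ne s_f\}\sum_i\phi_i(s_h,a_h)\,x_{h,i}.$$

**Lemma A.2 (Error propagation).** Suppose Line 6 is run with $\hat\nu_{h,i}\ge0$ and $e_{h,i}\ge0$ for all $h,i$. Then
$$V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le\mathbb S[e]\qquad\text{and}\qquad\mathbb S[1]\le L.$$
If also $e_{h,i}\le9$ for all $h,i$, then $\mathbb S[\sigma^2]\le20L^2$.

*Proof of Theorem 5.1.* (i) We may assume $L\zeta\le1$, since every policy has suboptimality at most $L$. The first bound in (A.1) then gives $e_{h,i}\le9$, because $\rho L\le1$ and $B\ge16$. By Lemma A.2,
$$\mathbb S[e]\le\min\Big\{\frac{32\rho L^2}{B},\ C\Big(\bar\rho wL+\frac{20L^2}{B^3w}\Big)\Big\}+7L^2\zeta.$$
Take $w=\sqrt{L/(\bar\rho B^3)}$, which is at least $1/B$. The second entry of the minimum becomes $O(\sqrt{\bar\rho}\,(L/B)^{3/2})$, which is the smaller of the last two terms of $\mathcal E(B)$. As $s_1$ was arbitrary, (i) follows.

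(ii) Fix $h,i$ and put $V=\hat V_{h+1}$. The objective in (3.1) has right derivative $\mu_{h,i}(V>\alpha)-\rho$, which is nonincreasing in $\alpha$. Bisect $[0,L]$ for $t$ rounds, each time comparing $\mathsf{Reg}_h(\mathbb 1\{V>\alpha\})_i$ with $\rho$. This gives an interval $[\alpha_-,\alpha_+]$ of length $2^{-t}L$. The derivative is at least $-\zeta$ to its left and at most $\zeta$ to its right. Hence $\alpha_+$ is optimal up to $L\zeta+2^{-t}L$.

Evaluate the objective at $\alpha_+$ with one call on $[V]_{\alpha_+}/L$. Subtract $L\zeta$, then clip and round as in Line 5. This gives $0\le e_{h,i}\le2^{-t}L+4L\zeta$, and Lemma A.2 concludes. ∎

### A.2 Proof of Theorem 5.2

All our lower bounds use the following perturbations. For an integer $N$, *cell* $m\in[N]$ consists of the four points
$$y_{m,t}=\frac{4(m-1)+t}{4N},\qquad t=1,2,3,4.$$
It carries the signed measure
$$\varpi_m=-\delta_{y_{m,1}}+\delta_{y_{m,2}}+\delta_{y_{m,3}}-\delta_{y_{m,4}}.$$
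This measure has zero mass and zero first moment. Its restriction to the two lower points has zero mass and first moment $1/(4N)$.

If a construction uses fewer than $d$ coordinates, we pad it. Each additional coordinate is the feature of one new state, has zero reward and leads to $s_f$.

We also use a standard fact about Gaussian conditioning. Suppose independent Gaussian vectors are measured by linear functionals, each acting on one vector and chosen from earlier answers and an independent seed. Given the transcript, including the seed, the vectors remain independent. Each has the Gaussian law obtained by treating its realized equations as fixed in advance. This follows by induction, since each new functional is determined by the preceding transcript.

**Parameters.** For sufficiently large constants $C_0$ and then $C_1$, set
$$T=\lfloor L/2\rfloor,\quad N=\lceil C_0n\iota\rceil,\quad u=\tfrac1{16}\min\{\rho,1/N\},\quad J=64\lceil\sqrt{NuT}\rceil,\quad \beta=C_1\sqrt\iota.$$
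Since $L\ge2$, we have $T\ge L/4$, $2T\le H$ and $2T\rho\le1$.

**States, features and rewards.** Apart from $s_f$, a state is a pair $(x,k)$. Its *position* $x$ lies in $\frac1{4N}\mathbb Z\cap[0,J]$, and its *tag* $k$ lies in $[N]$. The actions are $0$ and $1$.

There is one factor for $s_f$, and one for each triple $(j,k,a)$ with $j\in\{0,\dots,J\}$. With $\varphi_j(x)=(1-|x-j|)_+$, set
$$\phi((x,k),a)=\sum_{j=0}^J\varphi_j(x)\,\mathbf 1_{(j,k,a)}.$$
This uses $2(J+1)N+1\le Cn\iota\sqrt L$ coordinates. The reward is $x/J$ at steps $T+1,\dots,2T$ and zero otherwise. It is linear in $\phi$ because $\sum_j\varphi_j(x)j=x$. The initial position is $J/2$, and the initial tag is uniform.

**Base distributions.** For $k\in[N]$, define a distribution $p_k$ on $[-1,1]$ in four stages.

1. Put mass $u$ on each point of the cells $m\le k$, and mass $u/N$ on each point of the cells $m>k$.
2. Add mass at $1$ so that the total mass strictly above $y_{k,2}$ equals $\rho$. This is possible because that mass was at most $6u$.
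3. Add mass at $-1$ so that the restriction to $[-1,y_{k,2}]$ has zero first moment. This takes at most $4Nu$.
4. Put the remaining mass, which is at least $1-\rho-8Nu\ge0$, at $0$.

**Transitions.** For $k=0,\dots,N$, let $\Sigma_k$ be the $N\times N$ diagonal matrix whose first $k$ entries are $1$ and whose other entries are $N^{-2}$. Draw independent vectors
$$\xi^{h,j,k}\sim\mathcal N(0,\Sigma_k),\qquad h\le T,\quad 1\le j\le J-1,\quad k\in[N].$$
Let $\mathcal G_h$ be the event that every coordinate drawn for step $h$ is at most $\beta$ standard deviations in absolute value. Let $\mathcal G=\bigcap_h\mathcal G_h$.

Factor $(j,k,a)$ leads to position $j+Y$ with an independent uniform tag. If $h>T$ or $j\in\{0,J\}$, then $Y=0$. Otherwise $Y$ has law
$$p_k+a\,\mathbb 1_{\mathcal G_h}\,\frac u\beta\sum_{m=1}^N\xi_m^{h,j,k}\,\varpi_m.\tag{A.2}$$
This is a probability distribution, and its mass above $y_{k,2}$ is exactly $\rho$.

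**Robust values.** Define the *surviving chain* of a policy as follows. From $(x_h,k_h)$, take the action $a_h$ and draw $j$ with probability $\varphi_j(x_h)$. Then move according to factor $(j,k_h,a_h)$, conditioned on $Y\le y_{k_h,2}$. Let
$$Z_h(x,k)=\sum_{j=1}^{J-1}\varphi_j(x)\,\xi_k^{h,j,k}.$$
For fixed $\xi$, let $\Psi_h^\pi(x,k)$ be the expectation of $\sum_{t=h}^Ta_tZ_t(x_t,k_t)$ along this chain, started from $(x,k)$ at step $h$.

**Lemma A.3 (Values of the hard instance).** On $\mathcal G$, for every $\pi$ and $h\le T+1$,
$$V_h^\pi(x,k)=\gamma_h\big(x+\Delta\,\Psi_h^\pi(x,k)\big),$$
where
$$\gamma_h=\frac1J\sum_{t=T+1}^{2T}(1-\rho)^{t-h},\qquad \Delta=\frac{u}{4N\beta(1-\rho)}.$$

Run the algorithm on answers computed from (A.2) with the indicator omitted. These answers are affine in $\xi$, and they are the true answers on $\mathcal G$. Off $\mathcal G$, we enforce the call budget and assign an arbitrary output if necessary. Let $\bar\xi^{h,j,k}$ be the conditional mean of the scalar $\xi_k^{h,j,k}$ given the transcript.

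**Lemma A.4 (Information in $n$ regressions).** For every $h\le T$,
$$\mathbb E\max_j\frac1N\sum_{k=1}^N(\bar\xi^{h,j,k})_+\le0.05.$$

*Proof of Theorem 5.2.* Write $\Psi(\pi)=\frac1N\sum_k\Psi_1^\pi(J/2,k)$. We compare the output $\hat\pi$ with the policy $\pi^\circ$ that plays $a=\mathbb 1\{Z_h(x,k)>0\}$.

*The output policy.* Given the transcript, $(x_h,k_h,a_h)$ depends only on the Gaussian vectors of earlier steps and on fresh randomness. It is therefore conditionally independent of the vectors of step $h$. The tag $k_h$ is uniform and independent of $x_h$ and the transcript. Lemma A.4 gives $\mathbb E[a_hZ_h(x_h,k_h)]\le0.05$, so
$$\mathbb E\,\Psi(\hat\pi)\le0.05\,T.$$

*The comparison policy.* In the surviving chain, each displacement $Y$ is nonzero with probability at most $8Nu/(1-\rho)\le16Nu$. The position changes only if the current or previous displacement is nonzero, and it changes by at most $2$. Hence
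$$\mathbb E(x_{h+1}-x_h)^2\le128Nu.$$
For fixed $\xi$, the conditional drifts sum to at most $T\Delta\beta\le1$ in absolute value. Subtracting them leaves a martingale, so
$$\mathbb E|x_h-J/2|\le1+\sqrt{128NuT}\le13\lceil\sqrt{NuT}\rceil.$$
By Markov's inequality, $x_h\in[1,J-1]$ with probability at least $1/2$.

Under $\pi^\circ$, the state at step $h$ is independent of the vectors of step $h$. For $x\in[1,J-1]$, the variable $Z_h(x,k)$ is a centered Gaussian with variance at least $1/2$. Its positive part has mean at least $0.28$. Thus
$$\mathbb E\,\Psi(\pi^\circ)\ge0.14\,T.$$

*Restriction to $\mathcal G$.* Let $M$ be the largest absolute value among the at most $TJN^2$ standardized coordinates. For large $C_1$,
$$\mathbb E[M\,\mathbb 1_{\mathcal G^c}]\le TJN^2e^{-\beta^2/2}\le0.005.$$
Since $|\Psi(\pi)|\le TM$ for every $\pi$,
$$\mathbb E\big[(\Psi(\pi^\circ)-\Psi(\hat\pi))\,\mathbb 1_{\mathcal G}\big]\ge0.08\,T.$$

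By Lemma A.3, some instance in $\mathcal G$ has expected suboptimality at least $0.08\,\gamma_1\Delta T$. Now $(1-\rho)^{2T}\ge1/4$, so $\gamma_1\ge T/(4J)$. Also $J\le128\max\{1,\sqrt{NuT}\}$. The suboptimality is therefore at least
$$\frac c\beta\min\Big\{\frac{uT^2}{N},\ \sqrt u\,\Big(\frac TN\Big)^{3/2}\Big\}\ \ge\ \frac{c'}{\beta}\,\mathcal E(N)\ \ge\ \frac{c''\,\mathcal E(n)}{\iota^{5/2}}.\qquad∎$$

### A.3 Proof of Theorem 5.3

Let $N=16n$, $u=\rho/(4N)$ and $\beta=C_1\sqrt{\log(2n)}$.

**Terminal states.** Each point $y\in\frac1{4N}\mathbb Z\cap[0,1]$ is a state with feature $y\mathbf 1_++(1-y)\mathbf 1_f$, where $\mathbf 1_f$ is the feature of $s_f$. Set $\theta_2=\mathbf 1_+$, and set all other rewards to zero. The factors $+$ and $f$ lead to $s_f$, as do all factors after step 1. Thus $V_2^\pi(y)=y$ for every policy.

**Factors at step 1.** Let $q_0$ put mass $u$ on every point of every cell, and mass $1-\rho$ at $0$. For $k\in[N]$, obtain $q_k$ from $q_0$ by moving mass from $0$ to $1$ until the mass above $y_{k,2}$ equals $\rho$. This is possible because $\rho\le1/2$.

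Draw $\xi\sim\mathcal N(0,I_N)$ and put $\varpi=(u/\beta)\sum_m\xi_m\varpi_m$. Define
$$\mu_{1,0}=q_0-\varpi,\qquad \mu_{1,k}=q_k+\varpi\quad(k\in[N]),\qquad \mu_{1,k'}=q_k\quad(0\le k\le N).$$
These are probability distributions on the event $\mathcal G=\{\|\xi\|_\infty\le\beta\}$.

**Decision states.** For $0\le k\le N$, add a state $s^{(k)}$ with
$$\phi(s^{(k)},1)=\tfrac12(\mathbf 1_0+\mathbf 1_k),\qquad \phi(s^{(k)},0)=\tfrac12(\mathbf 1_{0'}+\mathbf 1_{k'}).$$
The features span a space of dimension $2N+4\le36n$. The initial state is uniform on $s^{(1)},\dots,s^{(N)}$.

*Proof of Theorem 5.3.* The perturbations cancel in the nominal kernel at $(s^{(k)},1)$ for every $k\ge1$. Only the kernel at $(s^{(0)},1)$ depends on $\xi$. Each call to the state-action oracle therefore reveals a single linear functional of $\xi$.

Extend the answers affinely off $\mathcal G$, as in Section A.2, and let $\bar\xi$ be the posterior mean. The posterior covariance is a projection of rank at least $N-n$, so $\mathbb E\|\bar\xi\|_2^2\le n$.

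On $\mathcal G$, the robust backups of factors $0$ and $0'$ vanish, since each puts mass exactly $\rho$ on positive values. For $k\ge1$, the backup of factor $k$ exceeds that of $k'$ by $u\xi_k/(4N\beta)$. Let $\hat a_k$ be the probability that $\hat\pi$ plays $1$ at $s^{(k)}$. The suboptimality averaged over initial states equals
$$\frac{u}{8N\beta}\,W,\qquad\text{where}\quad W=\frac1N\sum_{k=1}^N\big((\xi_k)_+-\hat a_k\xi_k\big).$$
By the Cauchy–Schwarz inequality, $\mathbb EW\ge(2\pi)^{-1/2}-\sqrt{n/N}\ge0.14$. Also $0\le W\le\|\xi\|_\infty$, so $\mathbb E[W\mathbb 1_{\mathcal G^c}]\le Ne^{-\beta^2/2}\le0.01$ for large $C_1$. Some instance in $\mathcal G$ thus has expected suboptimality at least $0.13\,u/(8N\beta)$, which is the claimed bound. ∎

### A.4 Proof of Corollary 5.4

The number $n_0$ solves $\mathcal E(n_0)=\epsilon$, and $\mathcal E(\lambda n)\le\mathcal E(n)/\lambda$ for $\lambda\ge1$.

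For the upper bound, apply Theorem 5.1(i) with $B=16+\lceil Cn_0\rceil$ and $\delta=\epsilon/(2L)$, or Theorem 5.1(ii) with $t=\lceil\log_2(L^2/\epsilon)\rceil$.

For the lower bound, apply Theorem 5.2 with $n=n^\star(\epsilon)$. Either $d<Cn\iota\sqrt L$, or $\mathcal E(n)\le C\iota^{5/2}\epsilon$. In the second case $n_0\le C\iota^{5/2}n$.

The remaining claims follow from Theorem 5.3, which applies to both oracles because its features span $\mathbb R^d$. For constant $\rho$, we also use $L=O(1)$, which gives $n_0=\Theta(\epsilon^{-1/2})$. ∎

### A.5 Proof of Proposition 5.5

Let $N=2n$ and use the terminal states of Section A.3. Let $q_k$ put mass $\rho/2$ on each point of cell $k$, and the rest at $0$. Draw independent uniform signs $\xi_k$. At step 1, factor $k$ is $q_k+(\rho/2)\xi_k\varpi_k$ and factor $k'$ is $q_k$.

At state $s^{(k)}$ the two actions have features $\mathbf 1_k$ and $\mathbf 1_{k'}$. Their robust values differ by $\rho\xi_k/(8N)$. The construction uses $2N+2\le6n$ coordinates.

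The function $y\mapsto[y]_\alpha$ is affine on all cells except at most one, and $\varpi_k$ annihilates functions that are affine on cell $k$. Each call therefore reveals at most one sign. Given the transcript, at least $N/2$ signs remain uniform, and at each corresponding state the policy errs with probability $1/2$. The suboptimality averaged over $k$ is at least $\frac14\cdot\frac{\rho}{8N}=\frac{\rho}{64n}$ in expectation. ∎

### A.6 Proof of Corollary 5.6

Let $\iota=\log(2dHK/\delta)$. Use epochs of lengths $1,2,4,\dots$, playing one policy throughout each epoch. The first policy is arbitrary. After an epoch of length $k$, compute the next policy from that epoch's data by Theorem 5.1, with
$$\mathsf{Reg}_h(g)=\Lambda_h^{-1}\sum_{\tau=1}^k\phi_h^\tau\,g(s_{h+1}^\tau),\qquad \Lambda_h=I+\sum_{\tau=1}^k\phi_h^\tau(\phi_h^\tau)^\top,\qquad \zeta=C_2\sqrt{\frac{d\iota}{\kappa k}}.$$
Here $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$ and $C_2$ is a large constant. Use part (i) with $B=16+\lceil(\kappa K/(dL))^{1/4}\rceil$ and failure probability $\delta/(3K)$, or part (ii) with $t=\lceil\log_2(2K)\rceil$, whichever makes fewer calls. This gives the stated count.

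We claim that the new policy has suboptimality $O(L^2\zeta)$ with probability at least $1-\delta/K$. This is trivial if $\zeta\ge1$, so assume $\zeta<1$. By the choice of $B$ and $t$, it suffices to show that the regressions are $\zeta$-accurate with probability at least $1-2\delta/(3K)$.

We use the matrix Chernoff bound (Tropp, 2012). For a sum $X$ of independent positive semidefinite $d\times d$ matrices of norm at most $1$ with $\mathbb EX\succeq mI$, it states that $\mathbb P(\lambda_{\min}(X)\le m/2)\le de^{-m/8}$. Hence, with probability at least $1-\delta/(3K)$, we have $\Lambda_h\succeq(\kappa k/2)I$ for all $h$.

Fix $h$ and a target $g$, and condition on the state-action pairs at step $h$. The regression error is
$$\Lambda_h^{-1}\sum_\tau\phi_h^\tau\varepsilon_\tau-\Lambda_h^{-1}(\mu_{h,i}g)_{i\in[d]},$$
where the $\varepsilon_\tau$ are independent and centered, and each ranges over an interval of length $1$. The second term has norm at most $2\sqrt d/(\kappa k)\le\zeta/2$. In coordinate $i$ of the first term, the squared weights sum to at most $(\Lambda_h^{-1})_{ii}\le2/(\kappa k)$. By Hoeffding's inequality, that coordinate exceeds $\zeta/2$ in absolute value with probability at most $2e^{-C_2^2d\iota/4}$.

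Because of the rounding in Line 5, $\hat V_{h+1}$ belongs to a fixed class of at most $(1+1/\zeta)^d\le(K+1)^d$ functions. Condition on the hash maps, which are independent of the data. Each member of the class then gives rise to $e^{O(\iota)}$ possible targets in either method. A union bound proves the claim.

The epoch after one of length $k$ has length at most $2k$. Summing over $k=1,2,4,\dots\le K$ gives
$$K\cdot\mathrm{AveSubopt}(K)\le L+\sum_k O\Big(L^2\sqrt{d\iota k/\kappa}\Big)=O\Big(L^2\sqrt{d\iota K/\kappa}\Big).\qquad∎$$

## B PROOF OF TECHNICAL LEMMAS

### B.1 Proof of Lemma A.1

Fix $h$ and $i$. Write $V=\hat V_{h+1}$, $\mu=\mu_{h,i}$, $\sigma=\sigma_{h,i}$ and $z(\alpha)=\mu[V]_\alpha$. The hash maps of step $h$ are independent of $V$.

*Pessimism.* A bucket containing $I$ has target at least $f_I(V)$, so $\hat f_{i,I}\ge\mu f_I(V)-\zeta$. The coefficients in Line 4 have total absolute value at most $3L$. By (4.1), $\hat z_i(\alpha)\le z(\alpha)+3L\zeta$ for all grid points $\alpha$. Since $\mathcal R_{h,i}(V)\in[0,L]$, Line 5 gives $e_{h,i}\ge0$.

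*Collisions.* Call an interval of level $l$ *near* if it meets $[\mu V-Bw_l/16,\ \mu V+Bw_l/16]$, and *far* otherwise. There are at most $B/8+2\le B/4$ near intervals. Let $\tau_l$ be the $\mu$-probability that $V$ lies in a far interval. By Chebyshev's inequality and $V\in[0,L]$,
$$\tau_l\le\min\Big\{1,\frac{256\sigma^2}{B^2w_l^2}\Big\},\qquad\text{and}\qquad \tau_l=0\ \text{ if }w_l\ge16L/B.\tag{B.1}$$

Fix an interval $I$ of level $l$ and one hash map. Another near interval shares its bucket with probability at most $1/4$. The other far intervals in its bucket have expected mass at most $\tau_l/B$, so their mass exceeds $4\tau_l/B$ with probability at most $1/4$. Thus, except with probability $2^{-R}$, some repetition has colliding mass at most $4\tau_l/B$.

There are fewer than $4LB^2$ intervals over all levels. By a union bound, with probability at least $1-\delta$,
$$\hat f_{i,I}\le\mu f_I(V)+4\tau_l/B+\zeta$$
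holds for all $h$, $i$, $I$ and $f\in\{\chi,\psi\}$. Here we used $\psi_I\le\chi_I$.

*Choice of resolution.* Round a maximizer in (3.1) up to a multiple of $w_l$. Since $z$ is nondecreasing, this loses at most $\rho w_l$. Evaluate Line 4 at the rounded threshold. Accounting for the oracle error, the subtraction in Line 5 and the rounding there, we get for every level $l$
$$e_{h,i}\le\rho w_l+\frac8B\sum_{l'\le l}w_{l'}\tau_{l'}+7L\zeta.\tag{B.2}$$
Take the largest $l$ with $w_l\ge16L/B$. The sum vanishes and $w_l<32L/B$, which proves the first bound in (A.1).

Now fix $w\ge1/B$. Summing geometric series with (B.1) gives
$$\sum_{l:\,w_l\ge w}w_l\tau_l\le\frac{512\sigma^2}{B^2w},\qquad \sum_{l:\,w_l<w}w_l\tau_l\le2w.$$
In (B.2), take the largest $l$ with $w_l\ge w$, or $l=0$ if there is none. Since $\tau_0=0$, both cases give
$$e_{h,i}\le2\rho w+\frac{C\sigma^2}{B^3w}+7L\zeta.$$
Alternatively take $l=\bar l$, for which $\rho w_{\bar l}\le B^{-2}\le w/B$. This gives
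$$e_{h,i}\le\frac{17w}{B}+\frac{C\sigma^2}{B^3w}+7L\zeta.$$
The smaller of these two bounds proves the second bound in (A.1). ∎

### B.2 Proof of Lemma A.2

The operators $\mathcal R_{h,i}$ are monotone and $e_{h,i}\ge0$. Backward induction with (3.2) gives $0\le\hat V_h\le V_h^{\hat\pi}\le L$, and shows that the cap in Line 6 is inactive. For $s\ne s_f$ and $a=\pi_h^\star(s)$,
$$V_h^\star(s)\le r_h(s,a)+[\tilde P_hV_{h+1}^\star](s,a),$$
$$\hat V_h(s)\ge r_h(s,a)+[\tilde P_h\hat V_{h+1}](s,a)-\langle\phi(s,a),e_h\rangle.\tag{B.3}$$
Both value functions vanish at $s_f$, which is absorbing under $\tilde P$. Subtracting and iterating gives
$$V_1^\star(s_1)-V_1^{\hat\pi}(s_1)\le V_1^\star(s_1)-\hat V_1(s_1)\le\mathbb S[e].$$
Each $\tilde\mu_{h,i}$ puts mass at least $\rho$ on $s_f$. Hence $\mathbb S[1]\le\sum_{h=1}^H(1-\rho)^{h-1}\le L$.

For the variance bound, let $X_h=L-\hat V_h(s_h)\in[0,L]$, and let $m_h$ be the conditional mean of $X_{h+1}$ given $(s_h,a_h)$. By (B.3), $m_h\ge X_h-9$, so $X_h^2-m_h^2\le18L$. At the fail state, $m_h=X_h$. Therefore
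$$\mathrm{Var}_{\tilde P_h(\cdot|s_h,a_h)}(\hat V_{h+1})\le\tilde{\mathbb E}[X_{h+1}^2\mid s_h,a_h]-X_h^2+18L\,\mathbb 1\{s_h\ne s_f\}.$$
The expected sum over $h$ telescopes to at most $L^2+18L\,\mathbb S[1]\le19L^2$.

The variance of a mixture is at least the average variance of its components. Also, since $\mu_{h,i}$ and $\tilde\mu_{h,i}$ are within TV distance $\rho$,
$$\sigma_{h,i}^2\le\mu_{h,i}\big(\hat V_{h+1}-\tilde\mu_{h,i}\hat V_{h+1}\big)^2\le\mathrm{Var}_{\tilde\mu_{h,i}}(\hat V_{h+1})+\rho L^2.$$
Hence $\mathbb S[\sigma^2]\le19L^2+\rho L^3\le20L^2$. ∎

### B.3 Proof of Lemma A.3

After step $T$, each factor leads to a single position, and values do not depend on tags or actions. Each backup then multiplies the value of that position by $1-\rho$. This gives $V_{T+1}^\pi(x,k)=\gamma_{T+1}x$.

Suppose the formula holds at step $h+1$, where $h\le T$. On $\mathcal G$,
$$|\Delta\Psi_{h+1}^\pi|\le\Delta\beta T\le\frac{uT}{2N}\le\frac1{32N}.$$
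Distinct positions differ by at least $1/(4N)$. A state with larger position therefore has strictly larger value, whatever the tags.

For a factor with $1\le j\le J-1$, the adversary consequently removes exactly the event $\{Y>y_{k,2}\}$, which has mass $\rho$. The backup equals $1-\rho$ times the expected value in the surviving chain. The same identity holds for $j\in\{0,J\}$, because $\Psi^\pi_{h+1}$ vanishes at those absorbing positions and all next states have equal value.

It remains to compute the drift. The base law $p_k$ has zero first moment on $[-1,y_{k,2}]$. The perturbations of cells $m<k$ contribute zero, and those of cells $m>k$ lie outside this interval. The lower half of cell $k$ contributes $au\,\xi_k^{h,j,k}/(4N\beta)$. So the surviving chain satisfies
$$\mathbb E[x_{h+1}\mid x_h,k_h,a_h]=x_h+\Delta\,a_hZ_h(x_h,k_h).$$
Together with $\gamma_h=(1-\rho)\gamma_{h+1}$, this proves the formula at step $h$. ∎

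### B.4 Proof of Lemma A.4

Fix $h$ and $j$. For a target $g$, let $\bar g(x)$ be its average over tags. Coordinate $(j,k,1)$ of the answer equals a known number plus $\langle v(g),\xi^{h,j,k}\rangle$, where
$$v(g)_m=\frac u\beta\int\bar g(j+y)\,\varpi_m(dy).$$
The vector $v(g)$ does not depend on $k$, so all $N$ Gaussian vectors are measured in the same directions.

Let the rows of a matrix $G$ form a basis for the span of the vectors $v(g)$ used at step $h$. It has $n'\le n$ rows. Write $G_k$ for its $k$-th column and $A_k=G\Sigma_kG^\top$. Given the transcript, the scalars $\xi_k^{h,j,k}$ are independent Gaussians with variances $1-\lambda_k$, where
$$\lambda_k=G_k^\top A_k^{-1}G_k.$$
If $n'=0$, we set $\lambda_k=0$, and (B.4) below is trivial.

We have $A_k-A_{k-1}=(1-N^{-2})G_kG_k^\top$. The matrix determinant lemma gives
$$(1-N^{-2})\lambda_k=1-\frac{\det A_{k-1}}{\det A_k}\le\log\frac{\det A_k}{\det A_{k-1}}.$$
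Since $A_N=N^2A_0$, summing over $k$ shows that every transcript satisfies
$$\sum_{k=1}^N\lambda_k\le\frac{2n'\log N}{1-N^{-2}}\le3n\log N.\tag{B.4}$$

Fix $S\subseteq[N]$ and $t>0$. Computing a Gaussian moment generating function directly, and again by conditioning on the transcript, gives
$$e^{t^2|S|/2}=\mathbb E\exp\Big(t\sum_{k\in S}\bar\xi^{h,j,k}+\frac{t^2}{2}\sum_{k\in S}(1-\lambda_k)\Big).$$
By (B.4),
$$\mathbb E\exp\Big(t\sum_{k\in S}\bar\xi^{h,j,k}\Big)\le\exp\Big(\tfrac32t^2n\log N\Big).$$
The sum of the positive parts is the maximum of these partial sums over $S$. The sub-Gaussian maximal inequality over at most $J2^N$ pairs $(j,S)$ yields
$$\mathbb E\max_j\frac1N\sum_k(\bar\xi^{h,j,k})_+\le\frac1N\sqrt{6n\log N\cdot\log(J2^N)}.$$

For large $C_0$, we have $\log J\le N$ and $\log N\le\log(2C_0)+2\iota$. The right side is then at most
$$\sqrt{\frac{12n\log N}{N}}\le\sqrt{\frac{12\,(\log(2C_0)+2\iota)}{C_0\,\iota}}\le0.05.\qquad∎$$
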